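# A Sharp Rate of Convergence for the Finite Period (s,S) Inventory Model with Convex Costs

Claude

*Autonomous unpublished manuscript*

**Summary.** We study undiscounted value iteration for the single item inventory model with independent, identically distributed discrete demands, backlogging, a constant lead time, a set-up cost $K>0$, and convex holding and shortage costs. Let $\tau$ and $\sigma^2$ be the mean and variance of the time between orders under an average cost optimal $(s,S)$ policy, chosen as in section 1, and let $H=\tau^2(\tau-1)/\sigma^2$. Suppose that this time is not a constant larger than one. We prove that the average cost of the $n$-th policy $(s_n,S_n)$ exceeds the minimum by at most $CK\exp(-cn/H)$. For initial stocks up to $S$, the same bound holds for the distance between the minimal $n$-period cost and its linear asymptote. The constants $C$ and $c$ are absolute, and the optimal policy need not be unique. This gives an explicit planning horizon. For the costs, the order $H$ is best possible: for every demand distribution and every value of $S-s$ with $H/\tau$ finite and large enough, it is attained by some convex cost function.

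## 1. The inventory model and preliminaries

The demands $D_1,D_2,\ldots$ in successive periods are independent copies of a non-negative integer random variable $D$ with finite mean $\mu>0$. Excess demand is backlogged, each order costs $K>0$, and there is no discounting. Let $L(k)\ge0$ be the expected holding and shortage cost charged to a period in which the stock on hand and on order is $k$ after ordering. A constant lead time affects only $L$. We assume that $L$ is convex and that $L(k)\to\infty$ as $|k|\to\infty$. Let $S_0$ be its smallest minimizer, and let $r$ and $R$ be the smallest and largest integers $k$ with $L(k)\le K+L(S_0)$.

The minimal $n$-period costs are given by $f_0=0$ and
$$G_n(k)=L(k)+Ef_{n-1}(k-D),\qquad f_n(i)=\min\{G_n(i),\,K+\min_{k>i}G_n(k)\}.\tag{1}$$
Let $S_n$ be the smallest minimizer of $G_n$, and $s_n$ the smallest integer with $G_n(s_n)\le K+G_n(S_n)$. By [*Scarf*, 1960; *Veinott*, 1966], $f_n(i)$ equals $K+G_n(S_n)$ for $i<s_n$ and $G_n(i)$ for $i\ge s_n$, and
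$$r\le s_n\le S_0\le S_n\le R\qquad(n\ge1).\tag{2}$$

Put $W_t=D_1+\dots+D_t$ and $T(x)=\min\{t\ge0\mid W_t>x\}$. Denote the mean and variance of $T(x)$ by $\tau(x)$ and $\sigma^2(x)$. The stationary policy that orders up to $S'$ whenever the stock is below $s'$ has average cost
$$a(s',S')=\Big\{K+E\sum_{0\le t<T(S'-s')}L(S'-W_t)\Big\}\Big/\tau(S'-s').\tag{3}$$
The minimal average cost $g$ is attained by such a policy with $s'\le S_0\le S'$ [*Iglehart*, 1963; *Veinott-Wagner*, 1965].

Let $s$ be the smallest integer with $L(s)\le g$. Replacing $s'$ by $s$ does not increase the expected sum of $L-g$ between two orders. Hence $a(s,S)=g$ for some $S$, and we fix any such $S$. Write
$$T=T(S-s),\qquad \tau=ET,\qquad \sigma^2=\operatorname{Var}T,\qquad H=\frac{\tau^2(\tau-1)}{\sigma^2},$$
with $H=1$ if $T\equiv1$. Thus $H$ is finite unless $T$ is a constant larger than one.

*Tijms* [1973, Theorem 2] proved that
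$$L_n\le g\le a(s_n,S_n)\le U_n,\tag{4}$$
where $L_n=\min_{i\le R}\{f_n(i)-f_{n-1}(i)\}$ and $U_n=\max_{i\le S_n}\{f_n(i)-f_{n-1}(i)\}$. He showed that both bounds tend to $g$ if $P\{D>R-r\}>0$, and gave examples with $T\equiv2$ in which they do not. In his experiments with Poisson demand, the number of iterations needed for a fixed accuracy varied irregularly with $\mu$, from 3 to 237. Our aim is to find the quantity that governs this number, and with it the horizon after which the first decision is good in the long run.

The convergence of $f_n(i)-ng$ was conjectured by *Iglehart* [1963] and established, under conditions on the demand, in [*Hordijk-Tijms*, 1974, 1975]. General Markovian decision theory gives three kinds of information about its speed.

- In a finite model, convergence is geometric whenever it occurs [*Schweitzer-Federgruen*, 1979].
- Once the policies have settled, the rate is controlled by the subdominant eigenvalue of the final policy [*Morton-Wecker*, 1977]. This does not say when they settle.
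- Explicit bounds follow from ergodicity coefficients that hold uniformly over policies [*White*, 1963; *Hernández-Lerma-Lasserre*, 1990; *Alden-Smith*, 1992]. Here the one-step argument gives the time scale $1/P\{D>R-r\}$, which is often astronomical or infinite.

There are also bounds of order $1/n$ for modified iterations [*Lee-Ryu*, 2025], but those iterations do not solve the $n$-period problem.

We shall show that the time scale of (1) is at most an absolute multiple of $H$, from the first iteration on. To our knowledge, no bound of the right order for all demand distributions was known. The difficulty is that $H$ describes one stationary policy, whereas the $n$-period optimal policy may vary its levels so as to cancel the randomness in its order times.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We make no attempt to optimize them.

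## 2. The time between two orders

In this section $T=T(x)$ for an arbitrary $x\ge0$, with mean $\tau$ and variance $\sigma^2$, and $q=\max_tP\{T=t\}$. We shall use four elementary facts.

(i) Given the first $t$ demands, $(T-t)^+$ is stochastically at most $T$. Summing $E(T-t)^+\le\tau P\{T>t\}$ over $t\ge0$ gives $\sigma^2\le\tau(\tau-1)$. In particular $H\ge\tau$, and $P\{T>\tau/2\}\ge1/8$ by the Paley-Zygmund inequality.

(ii) Suppose that the conditional expected remainder of a waiting time $\theta$ never exceeds $a\ge1$. Then $P\{\theta>j\lceil2a\rceil\}\le2^{-j}$, so $E\exp(\theta/(Ca))\le2$. By Jensen's inequality, a sum $\Sigma$ of $J$ successive such times satisfies $E\exp(\Sigma/(CJa))\le2$.

(iii) $T(x+x'+1)$ is stochastically at most the sum of independent copies of $T(x)$ and $T(x')$.

(iv) Take a block of $t$ demands and a block of $u>t$ demands, coupled in any way, and continue both by the same independent demand sequence. Suppose that the sum of the second block is at most $x$ and at most the sum of the first. Then the two passage times over $x$ differ by at least $u-t$.

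The first lemma compares the variances at different levels.

**Lemma 1:** There is an absolute constant $C_0\ge1$ such that $\tau(x')\ge\max(2,\tau/20)$ implies
$$\sigma^2\le C_0\{\sigma^2(x')+1-q\}.$$

**Proof:** Let $T',\tau',\sigma'$ refer to $x'$. Since $\sigma\le\tau\le20\tau'$, we may assume $\sigma'\le\tau'/40$. Put $x''=100(x'+1)-1$ and $Y=\lceil T(x'')/100\rceil$. Dividing $100t$ demands into 100 blocks gives
$$P\{Y\le t\}\le100P\{T'\le t\},\qquad P\{Y>t\}\le100P\{T'>t\}.$$
Hence $E(Y-\tau')^2\le100\sigma'^2$. It follows that $\tau(x'')\ge100(\tau'-1-10\sigma')>\tau$, so $x''>x$.

Let $u=t+100k$ with $k\ge1$. Couple blocks of $t$ and $u$ demands so that, with probability $\min(P\{T\le t\},P\{T>u\})$, the first sum exceeds $x$ and the second does not. By (iv) at level $x''$, this probability is at most $2P\{|Y-\tau'|\ge k/2\}$. Let $m$ be an integer median of $T$. Taking first $t=m$ and then $u=m-1$, we find
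$$P\{|T-m|>100k\}\le4P\{|Y-\tau'|\ge k/2\}.$$
Summing with weights $2k+1$ gives $E(T-m)^2\le C(P\{T\ne m\}+\sigma'^2)$. Finally $P\{T\ne m\}\le2(1-q)$, since $m$ is the mode when $q>1/2$. ∎

Next we consider two systems that order $d$ periods apart and face the same demands. Let
$$F(i)=\min\{t\mid W_t-W_i>x\},\qquad d^*=F(d)-F(0).$$
Then $d^*\ge0$ is the distance between their next orders, and $Ed^*=d$.

**Lemma 2:** For integers $d\ge1$ and $N\ge\max(d,2\tau)$,
$$P\{d^*=0\}+\frac{\sqrt d-E\sqrt{d^*}}{\sqrt N}\ \ge\ c\,\frac{\sigma^2}{N^2}.$$

**Proof:** We may assume $\sigma>0$. Put $\xi_i=F(i)-F(i-1)$ and $Z=\sum_{i=1}^d\min(\xi_i,d)$. We first prove three relations:
$$E\min(|d^*-d|,N)^2\ge d\sigma^2/(6N),\tag{5}$$
$$E(d^*-Z)=d\,P\{d^*=0\},\tag{6}$$
$$E[Z^2;\,Z>ud]\le C\sigma^2/u^2\qquad(u\ge1280).\tag{7}$$

*Proof of (5).* Let $\hat T=\min(T,N)=\sum_{t<N}I_t$, where $I_t=1\{W_t\le x\}$. By (i),
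$$\operatorname{Var}\hat T\ge\tau^2P\{T>N\}\ge\tfrac12E(T-\hat T)^2,$$
so $\sigma^2\le6\operatorname{Var}\hat T$.

Let $\mathcal G_i$ be generated by $D_i,D_{i+1},\ldots$, and let $\operatorname{Var}_i$ denote variance in $D_i$ alone. The numbers $v_i=E\operatorname{Var}_iE[\hat T\mid\mathcal G_i]$, $1\le i\le N$, sum to $\operatorname{Var}\hat T$. We claim that they are non-increasing. The variable $Y=E[\sum_{i<t<N}I_t\mid\mathcal G_i]$ is symmetric in $D_i$ and $D_{i+1}$. Both $Y$ and $E[I_i\mid D_i]$ are non-increasing in $D_i$, so their covariance in $D_i$ is non-negative. Together with Jensen's inequality this gives
$$v_i\ge E\operatorname{Var}_iY=E\operatorname{Var}_{i+1}Y\ge v_{i+1}.$$
As $\min(F(d)-d,N)$ is $\mathcal G_{d+1}$-measurable, the left side of (5) is at least
$$E\operatorname{Var}(\hat T\mid\mathcal G_{d+1})=v_1+\dots+v_d\ge(d/N)\operatorname{Var}\hat T.$$

*Proof of (6).* The $\xi_i$ are identically distributed, and
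$$E(\xi_1-d)^+=\sum_{t\ge1}P\{W_t>x,\ W_{t+d}-W_1\le x\}.$$
Reversing the order of $D_1,\dots,D_{t+d}$ turns the $t$-th event into $\{F(0)=F(d)=t+d\}$. So the sum equals $P\{d^*=0\}$.

*Proof of (7).* We argue in the manner of *Hoffmann-Jørgensen* [1974]. Let $W'$ be a sum of $255d$ demands independent of $W_d$. Then
$$P\{W'<W_d,\ W'\le x\}\le p:=\min(1/256,\ \sigma^2/d^2).$$
The first bound holds because at most one of 256 blocks can exceed the sum of all the others. The second follows from (iv) and Chebyshev's inequality. Let $y$ be the smallest integer with $P\{W_d>y\}\le\sqrt p$. Then $P\{W_d\ge y\}>\sqrt p$, and so $P\{W'<y,\ W'\le x\}\le\sqrt p$.

Put $i_0=0$, and let $i_{l+1}$ be the first $i$ with $\sum_{i_l<k\le i}\min(\xi_k,d)>255d$. The $F(i_l)$ are stopping times more than $255d$ apart. Hence the sums $Y_l$ of the $255d$ demands following $F(i_l)$ are independent copies of $W'$.

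Suppose $Z>256(j+1)d$. Then $i_{l+1}\le d\le F(i_l)$ for $l=1,\dots,j$. For these $l$, the inequality $F(i_{l+1})>F(i_l)+255d$ implies
$$Y_l\le x\quad\text{and}\quad Y_l<W_{i_{l+1}}-W_{i_l}.$$
So either at least $j/2$ disjoint stretches of $D_1,\dots,D_d$ have sums above $y$, or at least $j/2$ of $Y_1,\dots,Y_j$ are below $y$ and at most $x$. The first event has probability at most $p^{j/4}$ by the strong Markov property. The second has probability at most $2^jp^{j/4}$. For $j\ge4$ the total is at most $512(\sigma/d)^22^{-j}$, which gives (7).

Now distinguish the cases $d^*\le2ud$; $d^*>2ud$ with $Z\le d^*/2$; and $d^*>2ud$ with $Z>d^*/2$. We obtain
$$\min(|d^*-d|,N)^2\le8ud(\sqrt{d^*}-\sqrt d)^2+2N(d^*-Z)+4Z^21\{Z>ud\}.$$
Taking expectations and using (5)–(7),
$$\frac{d\sigma^2}{6N}\le16ud^{3/2}(\sqrt d-E\sqrt{d^*})+2NdP\{d^*=0\}+\frac{C\sigma^2}{u^2}.$$
Take for $u$ a large absolute multiple of $\sqrt{N/d}$, so that the last term is at most half the left side. Division by $dN$ ends the proof. ∎

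**Lemma 3:** Let $\sigma>0$, and let $d_0,d_1,\ldots$ be non-negative integer random variables with $Ed_0\le\tau$. Suppose that, given the past, $d_{l+1}$ is stochastically at most the variable $d^*$ belonging to $d=d_l$ and to a level $x_l$. Here $x_l$ is determined by the past and $\tau(x_l)\le22\tau$. Suppose also that the expected number of $l$ with $d_l>0$ and $\sigma^2(x_l)<\sigma^2/(2C_0)$ is at most 6. Then, for $0<\varepsilon<1$,
$$P\{d_J>0\}\le\varepsilon\qquad\text{for }J\ge C_\varepsilon\tau^2/\sigma^2,$$
where $C_\varepsilon$ depends only on $\varepsilon$.

**Proof:** Let $N=\lceil44\tau/\varepsilon\rceil$. The sequence $d_l$ is a non-negative supermartingale, so the probability that it ever exceeds $N$ is at most $\varepsilon/2$. Also $1\{d_l>0\}+\sqrt{d_l/N}$ is a non-negative supermartingale, with initial mean at most 2. Lemma 2 bounds its expected decrease from below. Hence the expected number of $l$ with $0<d_l\le N$ is at most $6+CN^2/\sigma^2$. Now apply Markov's inequality. ∎

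## 3. The rate of convergence

In this section we prove the main result. We return to $T=T(S-s)$. For an initial stock $y$ write $X_t=y-W_t$. Define
$$V(y)=E\sum_{t<T(y-s)}\{g-L(X_t)\},\qquad \ell(y)=\{L(y)-g\}1\{y<s\}.$$
Apart from its sign, $V$ is the usual relative value function. By (3) and the definitions,
$$V\le K=V(S),\qquad V(y)=g-L(y)+\ell(y)+EV(y-D).\tag{8}$$

Let $b$ be the largest integer with $L(b)\le g$. The function $\ell$ is non-negative and non-increasing. The function $V$ is zero below $s$, non-negative up to $b$, and strictly increasing on $[s,S_0]$. Together with (8) this shows that $S_0\le S\le b$.

Put $g_0=g-L(S_0)>0$ and $w=b-s+2$. By convexity,
$$L(y)\ge g+g_0\qquad\text{for }y\le s-w\text{ and for }y\ge b+w.\tag{9}$$
We call the number of periods to go the *index*, and set $s_m=s$ for $m\le0$. Finally, let
$$e_n=K+G_n(S_n)-ng\qquad(n\ge1).$$

**Lemma 4:**

(a) $K\le g_0\tau\le g_0\tau(w)\le10K$.

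(b) $f_n\ge ng-K$ and $0\le e_n\le K$.

(c) If $n\ge44\tau$, then $\tau(S_n-s)\le22\tau$, and $V(y)\ge-2K$ for $y\le S_n$.

(d) If $\tau(y-s)\le22\tau$, then for every $m$ the first $t\ge0$ with $X_t<s_{m-t}$ has mean at most $33\tau$.

**Proof:** (a) The first two inequalities follow from $K=V(S)$ and $S\le b$. The integers between $(s+S_0)/2$ and $(b+S_0)/2$ form an interval $[y-j,y]$ with $w+1\le5(j+1)$. On it $g-L\ge g_0/2$, by convexity. Hence, by (iii), $K\ge V(y)\ge g_0\tau(j)/2\ge g_0\tau(w)/10$.

(b) Let $\tilde V$ equal $V$ up to $b$ and $K$ above $b$. Then $0\le\tilde V\le K$ and $\tilde V(y)\ge g-L(y)+E\tilde V(y-D)$. Induction in (1) gives $ng-\tilde V\le f_n\le ng+K-V$. Evaluating at a stock below $\min(s,s_n)$ gives the bounds on $e_n$.

(c) Let $p_n(y)=E\sum_{t<n}\{L(X_t)-g\}1\{X_t>b\}$, which is non-decreasing in $y$. Take $y=S_n$. No order is placed above $b$, so (b) gives
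$$ng\ge f_n(y)\ge ng+p_n(y)-K.$$
Thus $p_n(y)\le K$. By (9) and (a), $E\min(T(y-b-w),n)\le\tau$. It follows from (i) that $\tau(y-b-w)\le2\tau$, and from (iii) that $\tau(y-s)\le2\tau+2\tau(w)\le22\tau$. Further,
$$p_\infty(y)\le p_n(y)+P\{T(y-s)>n\}\,p_\infty(y),$$
so $p_\infty(y)\le2K$. Now use $V\ge-p_\infty$.

(d) The stock reaches $(-\infty,s-w]$ in expected time at most $32\tau$. Suppose that it then equals $y'$, that the index is $m'$, and that a further time $\theta>0$ is needed. Then $\theta\le m'$. By (9) and (b), $g_0E\theta\le f_{m'}(y')-m'g\le K$, so $E\theta\le\tau$. ∎

A *cycle* consists of a level $y\ge s$ and a possibly randomized stopping time $\theta\ge1$ with $X_\theta\le S_0$. Its *regret* is $\rho=K+E\sum_{t<\theta}\{L(X_t)-g\}$. By (8) and optional stopping,
$$\rho=\{K-V(y)\}+EV(X_\theta)+E\sum_{t<\theta}\ell(X_t).\tag{10}$$
The three terms are non-negative. They are the losses from a wrong level, from ordering early, and from ordering late. The cycle $(S,T)$ has regret zero.

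For $n\ge44\tau$, the *leading cycle* at index $n$ has level $S_n$ and stops at the first $t\ge1$ with $X_t<s_{n-t}$. For all other integers $n$ it is $(S,T)$. To deal with the end of the horizon, put
$$\bar e_n=\begin{cases}e_n,&n\ge1,\\K,&n\le0,\end{cases}\qquad\qquad \underline e_n=\begin{cases}e_n,&n\ge44\tau,\\-2K,&n<44\tau.\end{cases}$$

**Lemma 5:** For every integer $n$,
$$\bar e_n\le\rho+E\bar e_{n-\theta}\quad\text{for every cycle},\tag{11}$$
$$\underline e_n\ge\rho+E\underline e_{n-\theta}\quad\text{for the leading cycle at }n.\tag{12}$$

**Proof:** Relation (11) is clear for $n\le0$, and (12) is clear for $n<44\tau$. For $n\ge1$, (1) and (2) give
$$e_n\le\rho+E[e_{n-\theta};\,\theta<n]+E\sum_{n\le t<\theta}\{g-L(X_t)\},$$
with equality for the leading cycle when $n\ge44\tau$. On $\{\theta\ge n\}$, the conditional mean of the last sum is at most $V(X_n)\le K$, as in (10). For the leading cycle it equals $V(X_n)$, which is at least $-2K$. ∎

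Starting from an index and repeatedly using the leading cycle gives a decreasing Markov chain of indices, the *leading chain*. Using $(S,T)$ each time gives the *renewal chain*. By Lemma 5, $\underline e$ is a supermartingale along the former and $\bar e$ is a submartingale along the latter. Moreover, the expected total regret of the leading chain is at most $3K$.

The next lemma is the key step. It encloses the leading chain between two others whose distance evolves as in Lemma 2, whatever reorder points the leading chain uses. Enclosure by a monotone coupling is familiar from [*Propp-Wilson*, 1996]. The point here is that the enclosing systems can join the controlled one without extra regret.

**Lemma 6:** Let $n^+\ge n\ge n^-$, and let $y$ be the level of the leading cycle at $n$. There are cycles from $n^+$ and $n^-$, coupled with the leading cycle, such that

(a) neither has larger regret than the leading cycle;

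(b) the three final indices satisfy $m^+\ge m\ge m^-$;

(c) $(m^+-m^-)1\{m^+>m>m^-\}$ is stochastically at most $d^*$, for $d=n^+-n^-$ and $x=y-s$.

**Proof:** Attach independent demands to all indices, and let all three systems order up to $y$ and face these demands. Let $\Phi(k)$ be the index at which a stock raised to $y$ at index $k$ is first found below $s$. Apart from the direction of time, $\Phi$ is the map $F$ of section 2. Let $m$ be the index at which the leading cycle ends, and put
$$m^+=\max(\Phi(n^+),m),\qquad m^-=\min(\Phi(n^-),m).$$
These define stopping rules, the second randomized by the demands preceding index $n^-$. Assertions (b) and (c) are immediate.

The system started at $n^+$ never has more stock than the leading system. It never orders late. If it orders early, it does so together with the leading system, at a stock that is no larger. The system started at $n^-$ never has less stock than the leading system. It never orders early, and it waits below $s$ only while the leading system is also waiting. Assertion (a) now follows from (10), because $V$ is non-decreasing up to $S_0$ and $\ell$ is non-increasing. ∎

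**Theorem 1:** There are absolute constants $C,c>0$ such that the following holds for every model of section 1 with $H<\infty$.

(a) For $i\le S$, the limit $v(i)=\lim_n\{f_n(i)-ng\}$ exists, and
$$|f_n(i)-ng-v(i)|\le CK\exp(-cn/H)\qquad\text{for all }n\ge0.$$

(b) $0\le a(s_n,S_n)-g\le U_n-g\le CK\exp(-cn/H)$ for all $n\ge1$.

(c) $U_n-L_n\le CK\exp(-cn/H)$ for all $n\ge1$ with $n\ge C\tau(R-S)/(S-s+1)$.

**Proof:** We first introduce some notation. Let $u(t)$ be the probability that the renewal chain from $n$ visits $n-t$, with $u(t)=0$ for $t<0$. The *stationary chain* from $n$ is the renewal chain started at $n-j$ with probability $P\{T>j\}/\tau$, $j\ge0$. It visits each index $m\le n$ with probability $1/\tau$, and its part at or below $m$ is the stationary chain from $m$. Put
$$\pi_n=\frac1\tau\sum_{j\ge0}P\{T>j\}\,\bar e_{n-j},\qquad \Lambda(m)=\sup_{n\ge m}\bar e_n-\inf_{n\ge m}\underline e_n\le3K.$$
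By (11), $\tau(\pi_n-\pi_{n-1})=\bar e_n-E\bar e_{n-T}\le0$. So $\pi_n$ is non-increasing.

We shall find absolute constants $A\ge44$ and $\gamma\in[\frac12,1)$ such that, with $B=\lceil AH\rceil$,
$$\Lambda(\nu B)\le3K\gamma^{\nu-1}\qquad\text{for all integers }\nu.\tag{13}$$
This is clear for $\nu\le1$. Let $\nu\ge2$, assume (13) for all smaller integers, and put $N=\nu B$.

Change the origin and unit of $e,\bar e,\underline e,\pi$ so that $\inf_{n\ge N-B}e_n$ becomes 0 and $3K\gamma^{\nu-2}$ becomes 1. Then $\bar e_n=\underline e_n=e_n\in[0,1]$ for $n\ge N-B$, and $|\bar e_n|,|\underline e_n|\le2^i$ for $n\ge N-(i+1)B$. We must show that $e_{n'}-e_n\le\gamma$ for all $n,n'\ge N$.

Every random index $Z$ below is reached from an index of at least $N-O(H)$ through $O(H/\tau)$ waiting times of type (ii) with $a=O(\tau)$. This follows from (i) and Lemma 4(c),(d), and the implied constants do not depend on $A$. Consequently $E\exp\{(N-Z)/(CH)\}\le C$, and
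$$\sum_{i\ge1}2^iP\{Z<N-iB\}=o(1)\qquad\text{as }A\to\infty,$$
uniformly in $\nu$ and in the model. At the price of an error $o(1)$ in expectations, we may therefore treat $\bar e_Z$ and $\underline e_Z$ as equal and as lying in $[0,1]$.

*Step 1: a low value of $e$ pulls down the average $\pi$.* Let $k=\lfloor\tau/4\rfloor$. We show that, for an absolute constant $c_1\in(0,1)$ and all $m$ with $N-O(H)\le m\le N$,
$$\pi_{m+k}\le e_m+1-c_1+o(1).\tag{14}$$

*Case 1: $\tau<40$.* Here $\pi_{m+k}\le\pi_m\le e_m/\tau+1-1/\tau+o(1)$, which gives (14).

*Case 2: $\tau\ge40$ and $\sigma^2>2C_0(1-q)$.* Fix $1\le j\le k$. Start from $(m+j,m,m-j)$ and apply Lemma 6 repeatedly, with fresh demands in each round. Stop when an outer index equals the middle one. Let $d_l$ be the distance between the outer indices after $l$ rounds, with $d_l=0$ once we have stopped.

A leading cycle whose level $y$ has $V(y)<K/2$ has regret above $K/2$, in the original units. So the expected number of such rounds is at most 6. In every other round $g_0\tau(y-s)\ge K/2$, and hence $\tau(y-s)\ge\tau/20$ by Lemma 4(a). Lemma 1 then gives $\sigma^2(y-s)\ge\sigma^2/(2C_0)$. By Lemma 3, with probability at least $1/2$ we stop within $J=O(\tau^2/\sigma^2)=O(H/\tau)$ rounds.

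By Lemmas 5 and 6(a), the quantity $\bar e_{n^+}+\bar e_{n^-}-2\underline e_n$ is a submartingale along the triples $(n^+,n,n^-)$. Evaluate it at the stop or after $J$ rounds, whichever comes first. It is at most 1 if we have stopped, and at most 2 otherwise. Thus
$$e_{m+j}+e_{m-j}\le2e_m+\tfrac32+o(1).$$
The mean of $e$ over $[m-k,m+k]$ is therefore at most $e_m+\frac34+o(1)$. By (i), $\pi_{m+k}$ gives each of these indices a weight of at least $1/(8\tau)$. Since $(2k+1)/(8\tau)\ge1/32$, (14) follows.

*Case 3: $\tau\ge40$ and $\sigma^2\le2C_0(1-q)$.* Let $\Sigma_i$ be a sum of $i$ independent copies of $T$. The Kolmogorov-Rogozin inequality [*Rogozin*, 1961] states that $\max_tP\{\Sigma_i=t\}\le C/\sqrt{i(1-q)}$. In the present case this is at most $C/(\sigma\sqrt i)$.

If $\Sigma_i=t$, then one of the two halves of the sum deviates from its mean by at least $|t-i\tau|/2$. Apply Chebyshev's inequality to that half and the preceding bound to the other. This gives
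$$P\{\Sigma_i=t\}\le\frac C{\sigma\sqrt i}\min\Big(1,\frac{i\sigma^2}{(t-i\tau)^2}\Big),$$
which also holds for $i=1$ because $\sigma\le C$. Summing separately over $t/(2\tau)\le i\le2t/\tau$ and over the other $i$, we get
$$u(t)\le C/\tau+C\sqrt{\tau/t}\,/\sigma\qquad(t\ge\tau).\tag{15}$$

Let $J=\lceil\tau^2/\sigma^2\rceil$. From the leading chain started at $m$, select indices $m=m_1>\dots>m_J$, each the first that lies at least $\tau$ below its predecessor. Let $Y$ be the number of these visited by an independent stationary chain from $m$. Given the leading chain, $EY=J/\tau\ge c$, and by (15),
$$EY^2\le2EY\,\{1+CJ/\tau+C\sqrt J/\sigma\}\le C(EY)^2.$$
Hence $P\{Y\ge1\}\ge c$.

Stop both chains at the first selected index they have in common. If there is none, stop each at its first index not exceeding $m_J$. For either chain this is a stopping time given the other chain. The final indices agree with probability at least $c$, so $\pi_m-e_m\le1-c+o(1)$. This proves (14).

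*Step 2: later values cannot be much above the average.* Let $\varepsilon=c_1/8$ and $N_1=N-\lceil A_1H\rceil$. We show that, for a suitable absolute constant $A_1$,
$$e_{n'}\le\pi_{N_1}+\varepsilon+o(1)\qquad(n'\ge N).\tag{16}$$
Let $Z$ be the first index not exceeding $N_1$ of the renewal chain from $n'$. Then $e_{n'}\le E\bar e_Z$. It suffices to show that the law of $Z$ is within $\varepsilon$, in total variation, of the corresponding law for the stationary chain.

Suppose $\tau\ge5/4$, so that $\tau^3/\sigma^2\le5H$. Advance the renewal chain and the stationary chain from $n'$ by a common map $\Phi$ with level $S$, drawn afresh in each round. Their initial distance has mean at most $\tau$, by (i). By Lemma 3 they coincide after $J=O(H/\tau)$ rounds, except with probability $\varepsilon/2$. They are then both still above $N_1$, except with probability $(J+1)\tau/(A_1H)$. This is at most $\varepsilon/2$ for large $A_1$.

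Suppose $\tau<5/4$. Then $P\{T>j\}\le4^{-j}$ by (i). The renewal identity
$$\sum_{j\ge0}P\{T>j\}\{u(t-j)-1/\tau\}=0\qquad(t\ge0)$$
gives by induction $|u(t)-1/\tau|\le2^{-t}$ for all integers $t$. With $t=n'-N_1$, we have $P\{Z=N_1-j\}=\sum_{i\ge1}u(t-i)P\{T=i+j\}$. So the distance between the two laws is at most $4\cdot2^{-t}$. This proves (16).

*Step 3: completion of the induction.* For $n\ge N$, run the leading chain from $n$ to its first index $Z\le N_1-k$. Then $e_n\ge E\underline e_Z$. By Lemma 4(d), $Z\ge N_1-k-33\tau/\varepsilon$ except with probability $\varepsilon$. Using (14) and $\pi_{Z+k}\ge\pi_{N_1}$, we obtain
$$e_n\ge\pi_{N_1}-1+c_1-\varepsilon-o(1).$$
With (16), this gives $e_{n'}-e_n\le1-c_1+2\varepsilon+o(1)$. For a large absolute $A$, the right side is at most $\gamma=1-c_1/2$. This proves (13).

*Step 4: the assertions.* We return to the original units. By (13), $e_n$ has a limit $e_\infty$, and
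$$|\bar e_n-e_\infty|+|\underline e_n-e_\infty|\le CK\exp(-cn/H)\qquad\text{for all integers }n.\tag{17}$$
Let $i\le S$, or let $i\le S_m$ for some $m\ge44\tau$. Start with stock $i$, and let $\theta$ be the first $t\ge0$ with $X_t<s_{n-t}$. The argument of Lemma 5, without the initial order, gives
$$E\underline e_{n-\theta}\le f_n(i)-ng+V(i)\le E\bar e_{n-T(i-s)}.$$
By Lemma 4, both waiting times satisfy (ii) with $a=33\tau\le33H$. After decreasing $c$, (17) therefore yields the bound in (a) for all these $i$, with $v(i)=e_\infty-V(i)$.

Together with (4), this gives (b) for $n\ge44\tau$. For smaller $n$, note that $\max_{i\le R}\{f_n(i)-f_{n-1}(i)\}$ is non-increasing in $n$, by (1) and (2). Hence $U_n\le K+g$.

For (c), put $\delta_n=f_n-f_{n-1}$. Part (a) bounds $g-\delta_n(i)$ for $i\le S$. For $S<i\le R$ no order is placed, so $\delta_n(i)=E\delta_{n-1}(i-D)$ for $n\ge2$, while $\delta_1\ge g-g_0\ge g-10K$. Therefore
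$$g-\delta_n(i)\le CK\,E\exp\{-c(n-T(i-S-1))/H\}.$$
By (iii), $T(i-S-1)$ is stochastically at most a sum of $\lceil(R-S)/(S-s+1)\rceil$ independent copies of $T$. By (ii) and Jensen's inequality, $E\exp(cT/H)\le\exp(C\tau/H)$. Assertion (c) follows. ∎

**Corollary:** Let $H<\infty$.

(a) Let $\De$ be the least positive value of $a(s',S')-g$ over $r\le s'\le S'\le R$, with $\De=\infty$ if there is none. Then $(s_n,S_n)$ is average cost optimal for all $n\ge CH\log(2+K/\De)$.

(b) For $0<\varepsilon\le1$, Tijms' stopping test $U_n-L_n\le\varepsilon L_n$ is passed for all
$$n\ge C\Big\{H\log\frac{2\tau}\varepsilon+\frac{\tau(R-S)}{S-s+1}\Big\}.$$

**Proof:** Use (2) and Theorem 1(b) for the first assertion. Use Theor 1(c) and $K\le g\tau$ for the second. ∎

**Remark 1:** The assumption $H<\infty$ cannot be dropped. In the two examples with $T\equiv2$ in [*Tijms*, 1973], the policy $(s_n,S_n)$ is suboptimal for every odd $n$.

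## 4. Computational considerations

In this section we show that the time scale $H$ cannot be replaced by one of smaller order, and we compare it with published experience.

**Theorem 2:** There is an absolute constant $C$ with the following property. Take any demand distribution and any integers $s\le S$ for which $C\tau\le H<\infty$.

(a) The stock process under the $(s,S)$ policy has an eigenvalue, different from 1, of modulus at least $\exp(-C/H)$.

(b) Let $L$ be convex, constant on $[s,S]$, and more than $K$ above this constant elsewhere. Then $(s,S)$ is average cost optimal, and for $i<s$,
$$\limsup_{n\to\infty}|f_n(i)-f_{n-1}(i)-g|^{1/n}\ge\exp(-C/H).$$

Thus the exponent in Theorem 1(a) and (c) is best possible up to an absolute factor.

**Proof:** We first find a root $z\ne1$ of $Ez^T=1$ with $|z|\le\exp(C/H)$. Put $Y=(T-\tau)/\tau$ and $\eta=EY^2=(\tau-1)/H$, which is small by assumption. By (i) and (ii), for a small absolute $c$,
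$$E[Y^2\exp(c|Y|)]\le C\eta+CP\{T>2\tau\}\le C\eta.$$
Hence $\psi(\zeta)=E\exp\{(2\pi\mathrm i+\zeta)Y\}-1$ is analytic and $O(\eta)$ on a fixed disc about 0.

For $z=\exp\{(2\pi\mathrm i+\zeta)/\tau\}$, the equation $Ez^T=1$ reads $\exp(-\zeta)-1=\psi(\zeta)$. By Rouché's theorem it has a solution with $|\zeta|\le C\eta$. Then $|z|\le\exp(C/H)$. Since $T$ is an integer, $\sigma^2\ge(\tau-1)(2-\tau)$, so $H>3\tau$ forces $\tau>3/2$. Therefore $z\ne1$.

(a) The function $y\mapsto Ez^{T(y-s)}$ equals 1 below $s$ and at $S$. It is therefore an eigenfunction with eigenvalue $1/z$.

(b) By (2), $s_n=s$ and $S_n\le S$. By induction $G_n$ is non-increasing up to $S$, so $S$ is one of its minimizers. Thus $(s,S)$ is optimal for every horizon, and
$$f_n(i)-f_{n-1}(i)-g=K\{u(n-1)-1/\tau\}\qquad(i<s).$$
The generating function of $u(t)-1/\tau$ is $(1-Ez^T)^{-1}-\tau^{-1}(1-z)^{-1}$. It has a pole at the root found above. ∎

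**Remark 2:** Such an $L$ also arises from linear costs and zero lead time. Take a bounded demand distribution with values below $s<S$, and mix in the demands $s$ and $S$, each with a small probability $\epsilon$. Let the unit holding cost be $2K$ and the unit shortage cost $2K(1/\epsilon-1)$. Then $L$ is constant on $[s,S]$, and the adjacent slopes are $\pm2K$. Note that Theorem 2 concerns the costs and the stopping test. The policies may settle sooner.

We now turn to table 3 of [*Tijms*, 1973], which has Poisson demand. For $\mu=25$, $36$ and $49$, the optimal policies have $\tau\approx2$ and $\sigma^2\approx0.038$, $0.018$ and $0.017$. Reducing the tolerance from $0.01$ to $0.005$ took 17, 37 and 41 further iterations. These numbers are very nearly proportional to $1/\sigma^2$, and hence to $H$. The probability $P\{D>R-r\}$ is below $10^{-5}$ in all three cases and increases with $\mu$, so it does not explain them. For $\mu=64$ an order is placed in almost every period. Then $H\approx1$, and three iterations sufficed.

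Finally, fix a demand distribution with finite positive variance and let $Q=S-s$ grow. Renewal theory gives $\tau\sim Q/\mu$ and $\sigma^2\sim Q\operatorname{Var}D/\mu^3$, so
$$H\sim Q^2/\operatorname{Var}D .$$
This is the number of periods over which the standard deviation of the cumulative demand reaches one order quantity. For fixed linear holding and shortage costs, $g_0$, $w$ and $\tau(w)$ are of the same order. Lemma 4(a) then shows that $\tau$ is of order $\sqrt K$, while $H$ is of order $K$.

## References

*Alden, J.M.* and *R.L. Smith*: Rolling Horizon Procedures in Nonhomogeneous Markov Decision Processes, Operations Research, 40, S183-S194, 1992.

*Hernández-Lerma, O.* and *J.B. Lasserre*: Error Bounds for Rolling Horizon Policies in Discrete-Time Markov Control Processes, IEEE Transactions on Automatic Control, 35, 1118-1124, 1990.

*Hoffmann-Jørgensen, J.*: Sums of Independent Banach Space Valued Random Variables, Studia Mathematica, 52, 159-186, 1974.

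*Hordijk, A.* and *H.C. Tijms*: Convergence Results and Approximations for Optimal (s,S) Policies, Management Science, 20, 1432-1438, 1974.

*Hordijk, A.* and *H.C. Tijms*: On a Conjecture of Iglehart, Management Science, 21, 1342-1345, 1975.

*Iglehart, D.L.*: Dynamic Programming and Stationary Analysis of Inventory Problems, Chap. 1 in: *H. Scarf, D. Gilford* and *M. Shelly* (eds.), Multistage Inventory Models and Techniques, Stanford Univ. Press, 1963.

*Lee, J.* and *E.K. Ryu*: Optimal Non-Asymptotic Rates of Value Iteration for Average-Reward Markov Decision Processes, International Conference on Learning Representations, 2025.

*Morton, T.E.* and *W.E. Wecker*: Discounting, Ergodicity and Convergence for Markov Decision Processes, Management Science, 23, 890-900, 1977.

*Propp, J.G.* and *D.B. Wilson*: Exact Sampling with Coupled Markov Chains and Applications to Statistical Mechanics, Random Structures and Algorithms, 9, 223-252, 1996.

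*Rogozin, B.A.*: An Estimate for Concentration Functions, Theory of Probability and Its Applications, 6, 94-97, 1961.

*Scarf, H.*: The Optimality of (S,s) Policies in the Dynamic Inventory Problem, Chap. 13 in: *K.J. Arrow, S. Karlin* and *P. Suppes* (eds.), Mathematical Methods in the Social Sciences, Stanford Univ. Press, 1960.

*Schweitzer, P.J.* and *A. Federgruen*: Geometric Convergence of Value-Iteration in Multichain Markov Decision Problems, Advances in Applied Probability, 11, 188-217, 1979.

*Tijms, H.C.*: An Iterative Method for Approximating Average Cost Optimal (s,S) Inventory Policies, Report BW 23/73, Mathematisch Centrum, Amsterdam, 1973.

*Veinott, A.F., Jr.*: On the Optimality of (s,S) Inventory Policies: New Conditions and a New Proof, SIAM Journal on Applied Mathematics, 14, 1067-1083, 1966.

*Veinott, A.F., Jr.* and *H.M. Wagner*: Computing Optimal (s,S) Inventory Policies, Management Science, 11, 525-552, 1965.

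*White, D.J.*: Dynamic Programming, Markov Chains, and the Method of Successive Approximations, Journal of Mathematical Analysis and Applications, 6, 373-376, 1963.
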